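# On the Best Hessian Bound that Implies $c$-concavity on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda(M)$ be the largest $\lambda$ such that $\nabla^2f\le\lambda g$ forces $f$ to be $c$-concave for the quadratic cost. For every compact Riemannian manifold we prove a sharp upper bound on $\Lambda(M)$ that depends only on the ratio of the injectivity radius to the conjugate radius. It follows that the round sphere, where $\Lambda=\arctan(\pi)/\pi$, maximizes $\Lambda$ among simply connected even-dimensional manifolds of positive curvature. All simply connected compact symmetric spaces have this same constant. We classify the equality cases for convex surfaces and for quarter-pinched manifolds.

## 1. Introduction

Consider the transport problem with cost $c=\frac12d^2$ on a compact Riemannian manifold $(M,g)$. By McCann's theorem [14], optimal maps from an absolutely continuous measure have the form $\exp(-\nabla f)$ with $f$ *$c$-concave*, that is, an infimum of functions $\frac12d^2(\cdot,y)+\text{const}$. On $\mathbb R^n$ a $C^2$ function is $c$-concave exactly when $\nabla^2f\le g$. On a manifold, Villani [15, Theorem 13.5] showed that $C^2$-small functions are $c$-concave, and Glaudo [9] made this quantitative.

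**Theorem (Glaudo).** *Suppose $\sec\le K$ with $K\ge0$. There is $C_*=C_*(\operatorname{inj}(M),K,\operatorname{diam}(M))>0$ such that $f\in C^2(M)$ is $c$-concave whenever, for some $\varepsilon>0$,*
$$\nabla^2f\le(1-\varepsilon)g,\qquad \|\nabla f\|_\infty\le\min\Big(\frac{\varepsilon}{3K\operatorname{diam}(M)},\,C_*\Big).$$

He also showed that $\nabla^2f\le g$ is not sufficient on $\mathbb S^2$. Other differential criteria are known under the Ma–Trudinger–Wang condition (see [15, Chapter 12] and [8]).

On a compact manifold an upper bound on the Hessian already controls the gradient. So the Euclidean criterion does survive, with no gradient hypothesis, if one lowers the constant. This leads to the scale-invariant number
$$\Lambda(M)=\sup\{\lambda\ge0:\ \text{every } f\in C^2(M)\text{ with }\nabla^2f\le\lambda g\text{ is $c$-concave}\}.$$
Sufficient conditions for $c$-concavity bound $\Lambda$ from below. We ask the opposite question, which we have not found in the literature: *how much of the Euclidean constant must be lost, and which positively curved manifolds lose the least?*

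Let $\Phi(t)=\arctan(t)/t$, a decreasing bijection $[0,\infty)\to(0,1]$, and put
$$\lambda_*=\Phi(\pi)=\frac{\arctan\pi}{\pi}=0.4019\ldots$$

**Theorem 1.1 (Main Theorem).** *Every compact Riemannian manifold satisfies*
$$\Lambda(M)\le\Phi\Big(\pi\,\frac{\operatorname{inj}(M)}{\operatorname{conj}(M)}\Big).\tag{1.1}$$
*In particular $\Lambda(M)\le\lambda_*$ if $\operatorname{inj}(M)=\operatorname{conj}(M)$. Every simply connected compact symmetric space attains equality, with $\Lambda(M)=\lambda_*$.*

Thus spheres, complex Grassmannians and the groups $SU(n)$ all have the same optimal constant, whatever their dimension and rank.

**Theorem 1.2 (Extremal Manifolds).** *Let $M$ be compact, simply connected and positively curved.*

1. *If $M$ is even-dimensional or weakly quarter-pinched, then $\Lambda(M)\le\lambda_*$.*
2. *If $M$ is a surface or is weakly quarter-pinched, equality holds if and only if $M$ is isometric to a rank one symmetric space.*

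No curvature bound is assumed in (1.1), so the Hessian comparison theorem used in [9] is not available. We replace it with a nonlocal maximum principle for the length of Jacobi fields. This principle is used twice: to construct test functions with large gradient, and to bound the conjugate radius.

## 2. Notations

The manifold $M$ is smooth, compact, connected, without boundary and of dimension at least $2$.

- We write $d_x=d(x,\cdot)$, and $K$ is the maximum of the positive part of the sectional curvature. *Weakly quarter-pinched* means $0<K/4\le\sec\le K$.
- $\operatorname{conj}(M)\in(0,\infty]$ is the least length of a geodesic with conjugate endpoints. One always has $\operatorname{inj}(M)\le\operatorname{conj}(M)$.
- Geodesics have unit speed unless they are parametrized on $[0,1]$. The index form along $\gamma$ is $I_{[s,b]}(Y)=\int_s^b\big(|Y'|^2-\langle R(Y,\gamma')\gamma',Y\rangle\big)dt$.
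- A continuous $f$ is *$\lambda$-concave* if $f(\gamma(t))-\lambda t^2/2$ is concave for every geodesic $\gamma$. This property is local and is preserved by finite minima. For $f\in C^2$ it means $\nabla^2f\le\lambda g$.
- A vector $p$ is a *supergradient* of $f$ at $x$ if $f(\exp_x\xi)\le f(x)+\langle p,\xi\rangle+o(|\xi|)$. If $f$ is $1$-concave, the error term can be replaced by $|\xi|^2/2$.

A function $f$ is $c$-concave if and only if each $x\in M$ minimizes $\frac12d_{x^*}^2-f$ for some $x^*\in M$ (see [9, Section 4]). By compactness, uniform limits of $c$-concave functions are $c$-concave.

By Greene and Wu [10, §2], for every $\varepsilon>0$ a $\lambda$-concave function is a uniform limit of smooth $(\lambda+\varepsilon)$-concave functions. Apply this to $\theta f$ and let $\theta\uparrow1$. We see that smooth functions suffice in the definition of $\Lambda$, and that
$$\text{every $\lambda$-concave function is $c$-concave if }0<\lambda\le\Lambda(M).\tag{2.1}$$

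## 3. Main Theorem

We first deduce Theorem 1.1 from the results of Section 4.

*Proof of Theorem 1.1.* The right-hand side of (1.1) is at least $\lambda_*$, so we may assume $\Lambda(M)\ge\lambda_*$. Proposition 4.5 then gives $\Lambda(M)\le 1$ and the property $H(\lambda,\operatorname{inj}(M))$ for every $0<\lambda<\Lambda(M)$. Corollary 4.3 turns this into (1.1).

Now let $M$ be a simply connected compact symmetric space. Its cut points are its first conjugate points [5], so $\operatorname{inj}(M)=\operatorname{conj}(M)$ and $\Lambda(M)\le\lambda_*$.

For the reverse inequality, let $f$ be smooth with $\nabla^2f\le\lambda g$, where $0<\lambda<\lambda_*$. Choose a maximal abelian subspace $\mathfrak a\subset T_xM$ containing $v=-\nabla f(x)$, and view the restricted roots as vectors $\alpha\in\mathfrak a$. The nonzero eigenvalues of $R(\cdot,v)v$ are among the numbers $\langle\alpha,v\rangle^2$. For every root, $\xi=2\pi\alpha/|\alpha|^2$ satisfies $\exp_x\xi=x$ [11, Chapter VII, Theorem 8.5]. Hence
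$$0=f(\exp_x\xi)-f(x)\le-\langle v,\xi\rangle+\tfrac\lambda2|\xi|^2,$$
which says $\langle\alpha,v\rangle\le\lambda\pi$. The same holds for the root $-\alpha$. Since $R$ is parallel, Lemma 4.6 applies with $L=\pi$, and $f$ is $c$-concave. ∎

*Proof of Theorem 1.2(1).* Under either hypothesis $\operatorname{inj}(M)=\operatorname{conj}(M)$. This is Klingenberg's theorem [13] in even dimension. In the pinched case it is due to Klingenberg, Cheeger–Gromoll and Klingenberg–Sakai (see [1] for this formulation). Now apply (1.1). ∎

Part (2) is proved in Section 5.

**Remark 3.1.** There is an easy companion to (1.1):
$$\Lambda(M)\ge\Phi\big(\sqrt K\operatorname{diam}(M)\big).\tag{3.1}$$
Indeed, if $\nabla^2f\le\lambda g$, Taylor's formula at $x$ and at a minimum point of $f$ gives
$$\frac{|\nabla f(x)|^2}{2\lambda}\le f(x)-\min f\le\frac\lambda2\operatorname{diam}(M)^2.$$
So Lemma 4.6 applies with $L=\sqrt K\operatorname{diam}(M)$.

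Gromov's metrics on $\mathbb S^3$, worked out in [3], have arbitrarily small $K\operatorname{diam}^2$, hence $\Lambda$ arbitrarily close to $1$. Simple connectivity alone therefore does not give $\Lambda\le\lambda_*$.

**Corollary 3.2.** *Every even-dimensional compact manifold of positive curvature satisfies*
$$\Lambda(M)\le\Lambda(\mathbb{RP}^n)=\Phi(\pi/2)=0.6390\ldots$$

*Proof.* The bounds (1.1) and (3.1) agree on $\mathbb{RP}^n$. It remains to see that $\operatorname{inj}(M)\ge\operatorname{conj}(M)/2$. If $\operatorname{inj}(M)<\operatorname{conj}(M)$, Klingenberg's lemma gives a closed geodesic of length $2\operatorname{inj}(M)$. By Synge's theorem $|\pi_1(M)|\le2$, so its double lifts to a closed geodesic of the universal cover $\widetilde M$. Thus $4\operatorname{inj}(M)\ge2\operatorname{inj}(\widetilde M)=2\operatorname{conj}(M)$. ∎

**Corollary 3.3 (Optimality Condition).** *Let $M$ be a simply connected compact symmetric space, and let $f\in C^2(M)$ satisfy $\nabla^2f\le\lambda_*g$. Then $T=\exp(-\nabla f)$ is optimal from $\mu$ to $T_\#\mu$ for every probability measure $\mu$.*

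*Proof.* By (2.1), $f$ is $c$-concave, and the first variation formula forces $x^*=T(x)$. So the graph of $T$ is $c$-cyclically monotone, as in [9, Section 3]. ∎

We leave the following open.

**Question.** Does the rigidity in Theorem 1.2(2) hold for all simply connected even-dimensional manifolds of positive curvature?

## 4. Technical Propositions and Proofs

The first lemma develops the idea behind the counterexample in [9], which is to saturate the Hessian bound at a point where the gradient does not vanish.

**Lemma 4.1.** *Let $0<\lambda\le\Lambda(M)$ and $\rho>0$, and let $\gamma$ be a geodesic. Suppose that some $1$-concave $f:M\to\mathbb R$ has the supergradient $-\rho\gamma'(0)$ at $x=\gamma(0)$. Then, for $0<b\le\lambda\rho$,*
$$I_{[0,b]}(Y)\ge\frac\lambda b|Y(0)|^2\quad\text{for every field $Y$ along $\gamma$ with }Y(b)=0.\tag{4.1}$$

*Proof.* By continuity we may assume $\theta:=b/(\lambda\rho)<1$. Fix $\theta'\in(\theta,1)$ and define, near $x$,
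$$P(\exp_x\xi)=\theta f(x)-\frac b\lambda\langle\gamma'(0),\xi\rangle+\frac{\theta'}2|\xi|^2.$$
Since $\nabla^2P(x)=\theta'g$, the function $P$ is $1$-concave on a small ball $B$ around $x$. There $P-\theta f\ge\frac{\theta'-\theta}2d_x^2$, with equality at $x$. Set $\tilde f=\min(\theta f,P-\varepsilon)$ on $B$ and $\tilde f=\theta f$ elsewhere. For small $\varepsilon>0$, this function is $1$-concave on $M$ and equals $P-\varepsilon$ near $x$.

By (2.1), $x$ minimizes $\frac12d_{x^*}^2-\lambda\tilde f$ for some $x^*$. A minimizing geodesic $\sigma:[0,1]\to M$ from $x$ to $x^*$ therefore minimizes
$$\frac12\int_0^1|\beta'|^2dt-\lambda\tilde f(\beta(0))$$
among curves $\beta$ ending at $x^*$. The first variation gives $\sigma'(0)=-\lambda\nabla P(x)=b\gamma'(0)$, so $\sigma(t)=\gamma(bt)$. The second variation gives $b\,I_{[0,b]}(Y)\ge\lambda\theta'|Y(0)|^2$. Let $\theta'\uparrow1$. ∎

We say that $M$ has **property $H(\lambda,r)$** if (4.1) holds for every geodesic and every $0<b\le\lambda r$. Multiplying distances by $k$ turns $H(\lambda,r)$ into $H(\lambda,kr)$.

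Assume $H(\lambda,r)$, and let $J$ be a Jacobi field with $J(0)=0$. Applying (4.1) to the reversed geodesic gives $\langle J,J'\rangle(t)=I_{[0,t]}(J)\ge\frac\lambda t|J(t)|^2$ for $0<t\le\lambda r$. That is,
$$t^{-\lambda}|J(t)|\ \text{ is nondecreasing on }(0,\lambda r].\tag{4.2}$$

**Lemma 4.2 (Maximum Principle).** *Assume $H(\lambda,r)$ with $\lambda=\Phi(r)$, and put $a=\lambda r=\arctan r$. Let $J$ be a Jacobi field and let $z(t)=|J(t)|^2/\sin^2t$. For $0<s<\pi-a$,*
$$\frac{\sin^2a}2\,z'(s)\le\sin^2(s+a)\int_s^{s+a}\frac{z(t)-z(s)}{\sin^2t}\,dt.\tag{4.3}$$
*Moreover, suppose that $s$ is a maximum point of $z$ on $[t_0,t_1]\subset(0,\pi)$ and that $z'(s)=0$.*

*(i) If $s\le t_1-a$, then $z$ is constant on $[s,t_1]$.*

*(ii) If $s\ge t_0+a$, then $z$ is constant on $[t_0,s]$.*

*Proof.* For a scalar function $\chi$, the Jacobi equation gives the classical identity
$$I_{[s,b]}(\chi J)=\int_s^b\chi'^2|J|^2dt+\big[\chi^2\langle J,J'\rangle\big]_s^b.$$
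Let $0<s<b<\pi$ and $\chi(t)=\sin(b-t)/\sin t$, so that $\chi'=-\sin b/\sin^2t$. For $Y=\chi J$ the identity becomes
$$I_{[s,b]}(Y)=\cot(b-s)|Y(s)|^2-\frac{\sin^2(b-s)}2z'(s)+\sin^2b\int_s^b\frac{z(t)-z(s)}{\sin^2t}\,dt.\tag{4.4}$$
Take $b=s+a$. Since $\lambda/a=1/r=\cot a$, property $H(\lambda,r)$ yields (4.3).

In case (i), the left side of (4.3) vanishes and the integrand is nonpositive, so $z$ is constant on $[s,s+a]$. Every point of this interval is again a maximum point with $z'=0$. Repeating the argument from $\min(s+a,t_1-a)$, we reach $t_1$ in finitely many steps. Case (ii) follows by the substitution $t\mapsto\pi-t$. ∎

It is classical that convexity of distance functions up to radius $a$ gives $\operatorname{conj}(M)\ge2a$ (see [7]). The next statement is a sharp quantitative version.

**Corollary 4.3.** *If $H(\lambda,r)$ holds with $0<\lambda<1$, then $\lambda\le\Phi(\pi r/\operatorname{conj}(M))$.*

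*Proof.* Rescale so that $\Phi(r)=\lambda$. We must show that $\operatorname{conj}(M)\ge\pi$. If not, a nonzero Jacobi field $J$ vanishes at both ends of an interval $[t_0,t_1]\subset(0,\pi)$. By (4.2), $|J|$ is strictly increasing on $[t_0,t_0+a]$ and strictly decreasing on $[t_1-a,t_1]$, so $t_1-t_0\ge2a$. The maximum of $z$ on $[t_0,t_1]$ is positive and is attained at an interior point, to which (i) or (ii) applies. This contradicts $z(t_0)=z(t_1)=0$. ∎

To obtain $H(\lambda,r)$ from Lemma 4.1 we want to use the functions $\frac12(r-d_x)_+^2$. The following estimate will show that they are $1$-concave.

**Lemma 4.4.** *Assume $H(\lambda_*,r)$. Every nonzero Jacobi field with $J(0)=0$ satisfies*
$$(r-\ell)\langle J,J'\rangle(\ell)+|J(\ell)|^2>0\qquad\text{for }0<\ell<r.$$

*Proof.* Rescale so that $r=\pi$. Then Lemma 4.2 applies with $a=\arctan\pi=1.2626\ldots$

Let $G(t)=t-\arctan t$. We first check that
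$$G(\pi-2a+\tau)\ge\tan(\tau/2)\qquad\text{for }0\le\tau\le a.\tag{4.5}$$
The function $G$ is convex on $[0,\infty)$, and $\pi-2a>0.616$. The tangent lines of $G$ at $1$ and at $\sqrt3$ give
$$G(\pi-2a+\tau)\ge\max\big(\tfrac12\tau+0.02,\ \tfrac34\tau-0.16\big).$$
The function $\tan(\tau/2)$ is convex, with $\tan0.375<0.394$ and $\tan0.65<0.77$. So it lies below the first line on $[0,0.75]$ and below the second on $[0.75,1.3]$. This proves (4.5).

Suppose the lemma fails at $\ell$. By (4.2), $\ell>a$. Put $\delta=G(\pi-\ell)>0$, so that $\ell+\delta<\pi$ and $\cot(\ell+\delta)=-1/(\pi-\ell)$. Consider
$$z(t)=\frac{|J(t)|^2}{\sin^2(t+\delta)},\qquad 0\le t\le\ell.$$
We have $z(0)=0$, and our assumption says that $z'(\ell)\le0$. Hence $z'$ vanishes at every maximum point, and Lemma 4.2 applies after a time shift by $\delta$.

By (ii) there is no maximum point in $[a,\ell]$, because $z(0)=0$. By (i) there is none in $[0,\ell-a]$, because $\ell$ would then be one. So the maximum is attained at some $s=a-\tau$ with $0<\tau<a$ and $\ell<2a-\tau$. Since $G$ is increasing, (4.5) gives $\delta\ge\tan(\tau/2)$.

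As $\cot'\le-1$, we have $\cot(a+\delta)\le\frac1\pi-\delta$. Using $\cos\tau+\sin\tau\tan(\tau/2)=1$, we obtain
$$\frac{\sin(s+\delta)}{\sin(a+\delta)}=\cos\tau-\sin\tau\cot(a+\delta)\ge1-\frac\tau\pi.$$
On the other hand, (4.2) and Bernoulli's inequality give
$$\frac{|J(s)|}{|J(a)|}\le\Big(1-\frac\tau a\Big)^{a/\pi}\le1-\frac\tau\pi.$$
Thus $z(s)\le z(a)$. So $a$ is a maximum point, which we have excluded. ∎

**Proposition 4.5 (Technical Version of the Main Theorem).** *Assume $\Lambda(M)\ge\lambda_*$. Then $\frac12(\operatorname{inj}(M)-d_x)_+^2$ is $1$-concave for every $x$, and $H(\lambda,\operatorname{inj}(M))$ holds for every $0<\lambda\le\Lambda(M)$. Moreover $\Lambda(M)\le1$.*

*Proof.* Let $\mathcal J$ be the compact family of all Jacobi fields, along all geodesics, with $J(0)=0$ and $|J'(0)|=1$. Call $r\in(0,\operatorname{inj}(M)]$ *good* if
$$(r-t)\langle J,J'\rangle(t)+|J(t)|^2\ge0\qquad\text{for all }J\in\mathcal J,\ 0\le t\le r.\tag{4.6}$$
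There is $t_*>0$ with $\langle J,J'\rangle>0$ on $(0,t_*]$ for all $J\in\mathcal J$, so small radii are good. The condition is closed, so there is a largest good radius $r$.

We claim that $f_x=\frac12(r-d_x)_+^2$ is $1$-concave. On $B(x,r)\setminus\{x\}$,
$$\nabla^2f_x=\mathrm d d_x\otimes\mathrm d d_x-(r-d_x)\nabla^2d_x\le g.$$
Indeed, $\nabla^2d_x$ vanishes in the radial direction, and $\nabla^2d_x(J,J)=\langle J,J'\rangle$ for normal $J\in\mathcal J$ starting at $x$, so the inequality follows from (4.6). Away from $x$ the function $f_x$ is $C^1$, and its gradient vanishes on its zero set. Along a geodesic through $x$, its derivative jumps down from $r$ to $-r$. Hence $(f_x\circ\gamma)'(t)-t$ is nonincreasing for every geodesic $\gamma$, which proves the claim.

Every vector of length $r$ is a supergradient of $f_x$ at $x$. Lemma 4.1 therefore gives $H(\lambda,r)$ for all $0<\lambda\le\Lambda(M)$. Testing (4.1) with $Y=(b-t)\gamma'$ shows that every such $\lambda$ is at most $1$.

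In particular $H(\lambda_*,r)$ holds, so by Lemma 4.4 the inequality (4.6) is strict for $0<t<r$. If $r<\operatorname{inj}(M)$, it is also strict at $t=r$, since $J(r)\ne0$. Then slightly larger radii would be good, by the choice of $t_*$ for $t\le t_*$ and by compactness for $t\ge t_*$. Therefore $r=\operatorname{inj}(M)$. ∎

The last lemma is needed only for the lower bounds on $\Lambda$. Its proof is the classical method of characteristics. For smooth gradient maps of this kind, see also [6].

**Lemma 4.6.** *Let $L\ge0$ and $0<\lambda<\Phi(L)$, and let $f$ be smooth with $\nabla^2f\le\lambda g$. Suppose that $R(\cdot,\sigma')\sigma'\le(\lambda L)^2\,\mathrm{Id}$ along each geodesic $\sigma(t)=\exp_x(-t\nabla f(x))$, $t\in[0,1]$. Then $f$ is $c$-concave.*

*Proof.* Increasing $L$ slightly, assume $L>0$. Put $\omega=\lambda L<\arctan L$, so that $\omega\cot\omega>\lambda$. If $Y(1)=0$ and $Y(0)\ne0$, then along $\sigma$
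$$I_{[0,1]}(Y)\ge\int_0^1(|Y'|^2-\omega^2|Y|^2)\,dt\ge\omega\cot\omega\,|Y(0)|^2>\nabla^2f(Y(0),Y(0)).\tag{4.7}$$

Let $T_t=\exp(-t\nabla f)$. Suppose $dT_t(\xi)=0$ for some $\xi\ne0$ and $t\in(0,1]$. The Jacobi field with $J(0)=\xi$ and $J'(0)=-\nabla_\xi\nabla f$ then vanishes at $t$. Its extension by zero has index form $\nabla^2f(\xi,\xi)$, contradicting (4.7). So each $T_t$ is a local diffeomorphism, hence a covering. It is homotopic to the identity, hence surjective on $\pi_1$, and so it is a diffeomorphism.

Define a smooth function $u$ on $[0,1]\times M$ by $u(t,T_tx)=-f(x)+\frac t2|\nabla f(x)|^2$. The first variation formula gives $\nabla u(t,T_tx)=\partial_tT_tx$, and then $\partial_tu+\frac12|\nabla u|^2=0$. Consequently $\frac d{dt}u(t,\beta(t))\le\frac12|\beta'|^2$ along any curve $\beta$. Integrating along a minimizing geodesic $\beta:[0,1]\to M$ from $y$ to $x^*=T_1x$, we obtain
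$$\tfrac12d^2(x,x^*)-f(x)\le u(1,x^*)\le\tfrac12d^2(y,x^*)-f(y)$$
for all $x,y\in M$. ∎

## 5. The Equality Case

In this section $M$ is simply connected and satisfies
$$\sec>0,\qquad\operatorname{inj}(M)=\operatorname{conj}(M)=\pi,\qquad\Lambda(M)=\lambda_*.$$
By Proposition 4.5, property $H(\lambda_*,\pi)$ holds, so Lemma 4.2 applies with $a=\arctan\pi$.

**Lemma 5.1.** *Let $J$ be a Jacobi field along $\gamma$ with $J(0)=J(\pi)=0$ and $|J'(0)|=1$. Then $|J(t)|=\sin t$ on $[0,\pi]$. Moreover, no $1$-concave function on $M$ has a supergradient $-\rho\gamma'(0)$ at $\gamma(0)$ with $\rho>\pi$.*

*Proof.* The function $z=|J|^2/\sin^2t$ is smooth on $[0,\pi]$. Since $J''$ vanishes at the endpoints, $z'(0)=z'(\pi)=0$.

Suppose the maximum of $z$ is attained at $0$. We have $|z(t)-z(s)|\le Ct^2$ for $s\le t$, so we may let $s\to0$ in (4.3) by dominated convergence. This gives $\int_0^a(z(t)-z(0))\sin^{-2}t\,dt\ge0$, so $z$ is constant on $[0,a]$. The same argument applies at $\pi$.

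Hence there is always an interior maximum point $s$, and by symmetry we may assume $s\le\pi/2$. By Lemma 4.2(i), $z$ is constant on $[s,\pi)$. By (ii), applied at $\pi/2$, it is also constant on $(0,\pi/2]$. Thus $z\equiv1$.

Letting $s\to0$ in (4.4), we find that $Y=\frac{\sin(b-t)}{\sin t}J$ satisfies $I_{[0,b]}(Y)=\cot b\,|Y(0)|^2$. A supergradient with $\rho>\pi$ would give, by Lemma 4.1, $b\cot b\ge\lambda_*=a\cot a$ for some $b\in(a,\pi/2)$. But $b\cot b$ is strictly decreasing. ∎

Recall that $q$ is *critical* for $d_x$ if every nonzero vector at $q$ makes an angle at most $\pi/2$ with some minimizing geodesic from $q$ to $x$.

**Lemma 5.2.** *If $x=\gamma(0)$ and $q=\gamma(\pi)$ are conjugate along $\gamma$, then $q$ is critical for $d_x$.*

*Proof.* Let $\Gamma$ be the compact family of minimizing geodesics $\sigma:[0,\pi]\to M$ from $x$ to $q$, and let $Z$ be the union of their images. Note that $\gamma\in\Gamma$. Suppose $q$ is not critical, so that some $v\in T_qM$ has $\langle v,\sigma'(\pi)\rangle>0$ for all $\sigma\in\Gamma$. We construct a function forbidden by Lemma 5.1.

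**Step 1.** *There is a smooth function $w$ near $Z$ with $\nabla w(x)=\gamma'(0)$, $\nabla^2w(q)>0$, and $(w\circ\sigma)''>0$ on $[0,\pi]$ for all $\sigma\in\Gamma$.*

Let $\varphi(\exp_q\xi)=\langle v,\xi\rangle+|\xi|^2$. Choose small $t_0,m>0$ such that $\varphi(\sigma(\pi-t_0))<-m$ for all $\sigma\in\Gamma$. Let $h$ be a smooth convex nondecreasing function that vanishes on $(-\infty,-m]$ and has $h'(0)>0$. Set $w_1=h\circ\varphi$ on $B(q,t_0)$ and $w_1=0$ elsewhere. Then $w_1$ is smooth near $Z$, vanishes near $x$, is convex along each $\sigma\in\Gamma$, and has $\nabla^2w_1(q)>0$.

Choose $w_0\in C^\infty(M)$ with $\nabla w_0(x)=\gamma'(0)$ and $\nabla^2w_0(x)>0$. For some small $t_1>0$ and all $\sigma\in\Gamma$, we have $(w_0\circ\sigma)''>0$ on $[0,t_1]$ and $(w_1\circ\sigma)''>0$ on $[\pi-t_1,\pi]$.

Finally, choose a smooth function $\psi$ that is constant near $0$ and constant near $[\pi,\infty)$, with $\psi''\ge0$ on $[0,t_1]$ and $\psi''>\|\nabla^2w_0\|_\infty$ on $[t_1,\pi-t_1]$. Since $\operatorname{inj}(M)=\pi$, the function $\psi(d_x)$ is smooth. For large $C$, the function $w=w_0+\psi(d_x)+Cw_1$ has the required properties.

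**Step 2.** *There is a neighbourhood $U$ of $Z$ on which $\frac12d_q^2-\varepsilon w$ is $1$-concave for all small $\varepsilon>0$.*

Let $k=\min\sec>0$. Let $e$ be the final unit velocity of a minimizing geodesic from $q$ to $y\ne q$. Vary this geodesic using parallel fields multiplied by a linear function vanishing at $q$. The energy of the varied curves, parametrized on $[0,1]$, is a smooth function of their endpoint. It touches $\frac12d_q^2$ from above at $y$, and its Hessian there is at most $g-\frac k3d_q(y)^2(g-e\otimes e)$. It therefore suffices to show that
$$\tfrac k3d_q(y)^2(g-e\otimes e)+\varepsilon\nabla^2w(y)\ge0.\tag{5.1}$$

This is clear on a small ball around $q$, where $\nabla^2w>0$. If $y\in Z$ lies outside that ball, then $e$ is tangent to a member of $\Gamma$. By compactness, $\nabla^2w(e,e)$ has a positive lower bound for all $y$ near $Z$ outside the ball. The first term of (5.1) is uniformly positive on $e^\perp$ there, so (5.1) holds for small $\varepsilon$.

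**Step 3.** By Proposition 4.5, $f_x=\frac12(\pi-d_x)_+^2$ is $1$-concave. We have $f_x\le\frac12d_q^2$, with equality exactly on $Z$. Choose a compact neighbourhood $V\subset U$ of $Z$ and $\eta>0$ such that $\frac12d_q^2\ge f_x+3\eta$ on $\partial V$. Take $\varepsilon$ as in Step 2 with $\varepsilon|w|<\eta$ on $V$, and define
$$f=\min\big(\tfrac12d_q^2-\varepsilon w,\ f_x+\eta\big)\ \text{ on }V,\qquad f=f_x+\eta\ \text{ elsewhere}.$$
Then $f$ is $1$-concave on $M$ and equals $\frac12d_q^2-\varepsilon w$ near $x$. So it has the supergradient $-(\pi+\varepsilon)\gamma'(0)$ at $x$, contradicting Lemma 5.1. ∎

*Proof of Theorem 1.2(2).* Symmetric spaces attain equality by Theorem 1.1. Conversely, suppose $\Lambda(M)=\lambda_*$. After rescaling we are in the setting of this section. The conjugate radius is attained, so Lemma 5.2 gives points $x,q$ with $d(x,q)=\pi$ and $q$ critical for $d_x$.

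We will use the following observation. *If all geodesics from a point $p$ meet at one point at time $\pi$, then $M$ is the unit sphere.* Indeed, by Lemma 5.1 the metric in polar coordinates on $B(p,\pi)$ is $dt^2+\sin^2t\,g_{\mathbb S^{n-1}}$, where $n=\dim M$. This ball is dense in $M$, so $\sec\equiv1$.

**The quarter-pinched case.** Since $\operatorname{conj}(M)=\pi$, we have $K\ge1$. Put $\kappa=\sqrt K/2$. Then $\sec\ge\kappa^2$, and Myers' theorem gives $\kappa\operatorname{diam}(M)\le\pi$, so $\frac12\le\kappa\le1$. As $q$ is critical, Toponogov's hinge comparison [4] gives, for every $y$,
$$\cos(\kappa d(x,y))\ge\cos(\kappa\pi)\cos(\kappa d(q,y)).$$

If $\kappa>\frac12$, this yields $d(x,y)<\pi$ for $y\ne q$. All geodesics from $x$ minimize up to time $\pi$, so they all reach $q$, and $M$ is round.

If $\kappa=\frac12$, it yields $d_x\le\pi$, so every geodesic from $x$ has its cut point at time $\pi$. By Berger's rigidity theorem [4, Chapter 6], $M$ is either isometric to a rank one symmetric space or homeomorphic to a sphere. Consider the second case. A cut locus at constant distance from its base point is a closed smooth submanifold [2, Chapter 5]. Here it is also a deformation retract of the contractible space $M\setminus\{x\}$, so it is a point. Again $M$ is round.

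**Surfaces.** The argument adapts Klingenberg's [13]. See [12] for a related rigidity theorem under a pointwise upper curvature bound.

It suffices to show that every geodesic from $q$ reaches $x$ at time $\pi$. Suppose not. Take a maximal open arc of directions at $q$ whose geodesics do not. Its angle $\alpha$ is at most $\pi$, because $q$ is critical. Its endpoints give two minimizing geodesics $\sigma_1,\sigma_2$ between $q$ and $x$. On the side of the arc they bound an open disc $\Omega$, which meets no minimizing geodesic from $q$ to $x$.

Suppose $\alpha<\pi$. By the first variation formula, for small $\varepsilon$ the arc $A_\varepsilon=\overline\Omega\cap\partial B(q,\varepsilon)$ lies in $B(x,\pi)$. The minimizing geodesics from $x$ to the points of $A_\varepsilon$ are unique, vary continuously and cannot cross $\sigma_1$ or $\sigma_2$. Their initial directions therefore fill the angle of $\Omega$ at $x$. The geodesic bisecting this angle thus reaches $A_\varepsilon$ at a time in $[\pi-\varepsilon,\pi]$, for every small $\varepsilon$. It reaches $q$ at time $\pi$, a contradiction.

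Suppose $\alpha=\pi$. Then $\sigma_1$ and $\sigma_2$ form a geodesic loop $\sigma:[0,2\pi]\to M$ based at $x$. Since $\operatorname{inj}(M)=\pi$, the points $\sigma(\pi/2)$ and $\sigma(3\pi/2)$ are at distance $\pi$. The arc joining them through $x$ is therefore minimizing and has no corner. So $\sigma$ is a simple closed geodesic.

Because the curvature is positive, the parallel curves $\sigma_\varepsilon\subset\Omega$ at small distance $\varepsilon$ from $\sigma$ have length less than $2\pi$. Choose $x_\varepsilon\in\sigma_\varepsilon$ tending to $x$, and let $q_\varepsilon$ be a point of $\sigma_\varepsilon$ farthest from $x_\varepsilon$. Then $q_\varepsilon\to q$ and $d(x_\varepsilon,q_\varepsilon)<\pi$. The unique minimizing geodesic from $x_\varepsilon$ to $q_\varepsilon$ meets $\sigma_\varepsilon$ orthogonally at $q_\varepsilon$. It stays in $\overline\Omega$, since otherwise it would contain two points of $\sigma$ and, by uniqueness, would lie on $\sigma$.

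A subsequential limit of these geodesics is a minimizing geodesic from $x$ to $q$ that lies in $\overline\Omega$ and is orthogonal to $\sigma$ at $q$. It meets $\Omega$, a contradiction. ∎
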